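\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\def\name{{\sc nemo}}

\title{Sequences of Nearly Quadratic Length in a Model of the Brain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A brain with a large memory must use each neuron in many memories. In the neural model \name, an area has $n$ neurons, connected at random with probability $p$, of which $k$ fire at a time. Dabagia, Papadimitriou and Vempala showed that such an area memorizes sequences of up to $n/2k$ stimuli, few enough that every stimulus could have neurons of its own. Their simulations suggested that the capacity is larger. Here we prove that it is at least nearly quadratic in $n/k$, with the same dynamics and the same training procedure. When $kp\ge\ln^3 n$ and the plasticity is suitably chosen, a sequence of $\Omega((n/k)^2/\ln^4 n)$ random or disjoint stimuli is recalled perfectly, from any of its elements, after a single presentation. Capacity $(n/k)^2n^{-o(1)}$ persists whenever $kp/\ln n\to\infty$, and arbitrary stimuli with small overlaps can also be stored in numbers polynomially larger than $n/k$. For smaller plasticity, the number of presentations we need is optimal up to a constant factor when $k\le n^{1-\Omega(1)}$. Finally, for $k=n^{o(1)}$ the capacity $n^{2-o(1)}$ has the best exponent that any learning rule can attain.
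\end{abstract}

\section{Introduction}

How long a sequence can one brain area remember? The question can be made precise in \name, the model of \citet{papadimitriou2020}, which consists of randomly connected neurons, $k$-winners-take-all inhibition, and Hebbian plasticity. \citet{dabagia2024} showed that rehearsing a sequence of stimuli creates a sequence of \emph{assemblies}, sets of $k$ neurons which the area later replays in order from a single cue. Their theorem allows $n/2k$ stimuli in an area of $n$ neurons, so the average neuron takes part in at most half an assembly. They also observed in simulations that recall survives beyond $n/k$ stimuli, where neurons have to be shared, and noted that their analysis does not account for this.

Sharing is difficult to analyze because the network chooses its own assemblies. Each assembly is selected by the random graph in response to the previous one, using weights that earlier assemblies have already changed. After about $n/k$ steps, most synapses have had an influence on the trajectory, and they can no longer be treated as fresh random variables. Plasticity adds a positive feedback: a neuron that has fired has stronger synapses, and so is more likely to fire again. One has to rule out that a small group of neurons takes over the area.

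In this paper we show that no such takeover occurs up to nearly $(n/k)^2$ stimuli, the point at which a typical \emph{synapse} has been used once. Up to this length the assemblies are nearly disjoint in pairs, they do not change under rehearsal, and they are recalled without error. For $k=\sqrt n$ and constant $p$, the guaranteed length rises from $\sqrt n/2$ to $\Omega(n/\ln^4 n)$ for random or disjoint stimuli, and to $n^{3/4}/\mathrm{polylog}(n)$ for arbitrary stimuli with polylogarithmic overlaps. Training is faster as well. The earlier guarantee of perfect recall needs $\Omega(\ln n)$ presentations, and we show that one can suffice. We complement these results with a matching lower bound on the number of presentations, and with upper bounds on capacity that hold for every learning rule.

\subsection{The Neural Model}

We use the model and the training procedure of Theorem 1 in \citet{dabagia2024}.

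\paragraph{Brain areas.} There is an input area $S$ and a brain area $A$ with $n$ neurons. For $j\in A$ and $i\in S\cup A$ with $i\ne j$, let $g_{ji}=1$ if there is a synapse from $i$ to $j$, and $g_{ji}=0$ otherwise. These variables are independent with mean $p$, and $g_{jj}=0$. All synapses start with weight $1$. We call $g_j=(g_{ji})_{i\neq j}$ the \emph{row} of $j$, and write $e(X,j)=\sum_{i\in X}g_{ji}$. The stimuli $S_1,\dots,S_L$ are $k$-subsets of $S$, chosen independently of the synapses.

\paragraph{The dynamical system.} Training consists of $T$ rounds. Round $t$ starts from rest, $A_0(t)=\emptyset$. At step $\sigma=1,\dots,L$ the set $S_\sigma\cup A_{\sigma-1}(t)$ fires, and the \emph{cap} $A_\sigma(t)$ consists of the $k$ neurons of $A$ that receive the largest total weight from it. Ties are broken at random. Every synapse from $S_\sigma\cup A_{\sigma-1}(t)$ to $A_\sigma(t)$ then has its weight multiplied by $1+\beta$. The round ends with \emph{homeostasis}, which rescales the incoming weights of each neuron to have sum $1$.

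\paragraph{Recall.} To cue the trained area with $S_\sigma$, we fire $S_\sigma$ once while $A$ is at rest, and let $A$ run with no further stimuli. This produces caps $\widehat A_\sigma,\dots,\widehat A_L$. Recall is \emph{perfect} if $\widehat A_\tau=A_\tau(1)$ for all $\sigma\le\tau\le L$. Our results hold whether or not plasticity stays on during this run.

\subsection{Related work}

The formation of a single assembly was analyzed by \citet{papadimitriou2019}. The model has since been applied to classification \citep{dabagia2022}, language acquisition \citep{mitropolsky2025} and speech \citep{adelson2026}. The closest work to ours is Theorem 1 of \citet{dabagia2024}, which to our knowledge is the best previous guarantee on sequence capacity in \name. For stimuli with pairwise overlaps at most $\Delta$, it gives perfect recall under the conditions
\[
L\le\frac n{2k},\quad kp\ge3\ln n,\quad \Delta\le\frac{k}{(2\ln n)^2},\quad
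\beta\le\frac{\ln(n/2kL)}{2\max\{\Delta p,6\ln n\}^2},\quad
T\ge\frac1{2\beta}\sqrt{\frac{\ln (nL)}{\ln(n/k)}} .
\]
These force $\beta T\ge 1/2$ and $T\ge36\ln n$. We keep the outline of their argument: analyze the first round, show that later rounds repeat it, and deduce recall. What is new is mainly the analysis of the first round.

\paragraph{Associative memories.} The scale $(n/k)^2$ is familiar from the sparse memory of \citet{willshaw1969}. \citet{gripon2016} prove capacities of this order for several such memories when $k$ is about $\ln n$, and \citet{leibold2006} study sequences in sparsely connected networks by mean-field methods and simulation. In these models the patterns are independent random sets imposed on the network, so the dependence between patterns and synapses, which is our main difficulty, is absent. Larger capacities are known with higher-order interactions \citep{chaudhry2023,lowe2026}, and for the limit cycles of networks with designed connectivity \citep{kumar2026}. Neither resource is available in \name.

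\paragraph{Techniques.} We expose the first round as if it were a communication protocol among the neurons, and use the standard fact that conditioning on a transcript keeps the players' inputs independent. Controlling adaptivity by counting transcripts is an idea from adaptive data analysis \citep{dwork2015}. Lemma~\ref{lem:bernstein} is a version of the principle that a random sample of coordinates inherits its share of the entropy, as in Shearer's lemma \citep{chung1986} and min-entropy sampling \citep{nisan1996,konig2011}. Its proof follows their pattern of applying a chain rule and then sampling. Our upper bounds on capacity use the counting method of \citet{cover1965}.

\section{Long sequences of assemblies}

\subsection{Sequence memorization}

A random set $Y$ is \emph{$q$-spread} if $\Pr[Z\subseteq Y]\le q^{|Z|}$ for every fixed set $Z$. We call the stimuli \emph{scattered} if, for every $\sigma$ and conditionally on $S_1,\dots,S_{\sigma-1}$, the set $S_\sigma\cap(S_1\cup\dots\cup S_{\sigma-1})$ is $(k/n)$-spread. Disjoint stimuli are scattered. So are independent uniform $k$-subsets of an input area with at least $n$ neurons. Throughout, we write
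\[
\eta=\sqrt{\frac{\ln n}{kp}} .
\]
In the theorem below, $M$ bounds the average number of assemblies per neuron.

\begin{theorem}[\textbf{Long sequence copy}]\label{thm:main}
For every $\varepsilon\in(0,1]$ there is a constant $C$ such that the following holds for all large $n$. Suppose that $p\le1/2$,
\[
kp\ge C\ln n,\qquad \beta\ge C\sqrt{\frac{\ln n}{np}},\qquad C\eta\le\beta T\le\frac1\varepsilon ,
\]
and put $\Lambda=C\,(1+\beta/\eta)\,n^{\varepsilon\beta T}\ln^4n$. Let $L\le Mn/k$, where $M\ge1$, and assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item the stimuli are scattered, and $\Lambda M\le n/k$;
\item the stimuli are arbitrary fixed sets with $|S_\sigma\cap S_\tau|\le\Delta$ for $\sigma\ne\tau$, where $1\le\Delta\le k$, and
\[
\Lambda M\le\min\Big\{\frac nk,\ \sqrt{\frac k\Delta},\ \frac1{\beta T}\Big\}.
\]
\end{enumerate}
Then, with probability at least $1-1/n$,
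\begin{enumerate}[label=(\roman*)]
\item $A_\sigma(t)=A_\sigma(1)$ for all $\sigma\le L$ and $t\le T$;
\item $|A_\sigma(1)\cap A_\tau(1)|\le Cn^{\varepsilon\beta T}(k^2/n)\ln n+10\ln n$ for all $\sigma\ne\tau$;
\item recall is perfect from every cue $S_\sigma$.
\end{enumerate}
\end{theorem}

The bound in (ii) is at most $k/\ln^3n+10\ln n$, a small fraction of $k$. Thus different stimuli receive clearly different assemblies, even though a neuron may belong to polynomially many of them. The loss $\Lambda$ is smallest when $\beta T$ is of order $\eta$. In that case $\Lambda=n^{O(\eta)}\ln^4n$, which is $n^{o(1)}$ as soon as $kp/\ln n\to\infty$. With slightly denser connectivity the loss is polylogarithmic.

\begin{corollary}[\textbf{Nearly quadratic capacity}]\label{cor:quad}
There are absolute constants $C,c>0$ such that the following holds for large $n$. Let $p\le1/2$, $kp\ge\ln^3n$, $k\le n/\ln^5n$, and $C\sqrt{\ln n/(np)}\le\beta\le C\eta$. Then the conclusions of Theorem~\ref{thm:main} hold for scattered stimuli with
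\[
L\le\frac{c\,(n/k)^2}{\ln^4n},\qquad T=\Big\lceil\frac{C\eta}{\beta}\Big\rceil .
\]
In particular, for $\beta=C\eta$ a single presentation suffices.
\end{corollary}

\begin{proof}
Take $\varepsilon=1$. Then $C\eta\le\beta T\le2C\eta\le2C/\ln n$, so $\Lambda=O(\ln^4n)$. Apply case (a) with $M=n/(k\Lambda)\ge1$.
\end{proof}

With the same parameters, case (b) allows arbitrary stimuli in number
\[
L=\frac nk\cdot\frac{\min\{n/k,\ \sqrt{k/\Delta},\ \sqrt{kp}\}}{\mathrm{polylog}(n)},
\]
provided this is at least $n/k$.

\subsection{Limits of memorization}

At a given plasticity, Corollary~\ref{cor:quad} uses $O(\eta/\beta)$ rounds in place of $\Omega(1/\beta)$. The scale $\eta/\beta$ already appears in the theorem of \citet{dabagia2024} on finite state machines, where the target assemblies are designated in advance. For sequence copy it cannot be improved.

\begin{theorem}[\textbf{Rehearsal is necessary}]\label{thm:rounds}
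In the setting of Theorem~\ref{thm:main}, suppose also that $L\ge2$ and $k\le n^{1-\varepsilon}$. There is $c=c(\varepsilon)>0$ such that the following holds with probability $1-o(1)$. If training is stopped after $u$ rounds, for any $1\le u\le c\eta/\beta$, then recall from at least one of $S_1,S_2$ is not perfect.
\end{theorem}

Next we ask what a different learning rule could achieve on the same graph. Say that a choice of weights on the existing synapses \emph{maps} $X$ to a $k$-set $Y\subseteq A$ if, when $X$ fires alone, every neuron of $Y$ receives strictly more input than every neuron of $A\setminus Y$. The proof of Theorem~\ref{thm:main} shows that the trained weights map $S_\sigma$ to $A_\sigma(1)$, and $A_\sigma(1)$ to $A_{\sigma+1}(1)$.

\begin{theorem}[\textbf{Capacity of any learning rule}]\label{thm:upper}
Let $k\le n/2$ and $kp\ge1$. Each of the following holds with probability $1-o(1)$.
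\begin{enumerate}[label=(\alph*)]
\item Let $|S|=n$, let the stimuli be independent and uniform, and let $L\ge202\,n^2p$. Then there are no weights and distinct $k$-sets $A_1,\dots,A_L$ such that each $S_\sigma$ is mapped to $A_\sigma$, and each $A_\sigma$ with $\sigma<L$ to $A_{\sigma+1}$.
\item Let $A_1,\dots,A_L$ be uniform $k$-subsets of $A$, independent of each other and of the graph, and let $L\ge202\,n^2p\ln n/(k\ln(n/k))$. Then no weights map $A_\sigma$ to $A_{\sigma+1}$ for all $\sigma<L$.
\end{enumerate}
\end{theorem}

By part (a) and Theorem~\ref{thm:main}, when $k=n^{o(1)}$, $p\le 1/2$ and $kp/\ln n\to\infty$, the capacity for random stimuli is $n^{2-o(1)}$, and one round of Hebbian plasticity attains it. Part (b) is a benchmark from the classical problem, in which the assemblies are prescribed. Its bound is $O((n/k)^2\,kp\ln n)$, so Corollary~\ref{cor:quad} comes within a polylogarithmic factor of it whenever $kp$ is polylogarithmic.

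\section{Proofs}

\paragraph{Proof sketches.} Nearly all of the work concerns the first round. We fix a threshold that at least $k$ neurons always reach, and call the neurons that reach it \emph{candidates}. At each step we reveal only who the candidates are and how much input they receive. The rows remain independent given this information. We then maintain the invariant that every neuron has probability at most $q$ of being a candidate at the next step, where $q$ is somewhat larger than $k/n$.

The invariant sustains itself as follows. While it holds, a neuron is a candidate only about $qL$ times, so only about $qL$ bits of its row are revealed, up to logarithmic factors. The next cap is $q$-spread, so it meets only a $q$ fraction of this information. If $q^2L$ is small, the synapses that the neuron has used before therefore contribute a typical amount of input. About its other synapses we know only that they failed to make it a candidate, and this can only lower their contribution. Hence the invariant holds for one more step.

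After the first round, a neuron outside a cap has few strengthened synapses from the set that triggers this cap, while a neuron inside has all of them strengthened. Stability and recall follow by comparing the two.

\paragraph{Standard facts.} For a binomial variable $B$ with mean $\bar b$ we use the Chernoff bounds $\Pr[B\le \bar b/2]\le e^{-\bar b/8}$ and $\Pr[B\ge \bar b+y]\le e^{-y^2/3\bar b}$ for $0\le y\le \bar b$. We also use Bernstein's inequality, by which $|B-\bar b|=O(\sqrt{\bar bz}+z)$ except with probability $2e^{-z}$, and the median bound $\Pr[B\ge\lfloor \bar b\rfloor]\ge1/2$ \citep{kaas1980}. Harris's inequality states that, under a product measure on a Boolean cube, conditioning on a decreasing event does not raise the probability of an increasing event \citep{harris1960}.

\paragraph{Parameters.} Write $\ell=\ln n$, $d=kp$ and $\gamma=\beta T$, so that $\ell=\eta^2d$ and $1/\eta=\eta d/\ell$. Constants in $O(\cdot)$ depend only on $\varepsilon$. We choose $C_1\ge32$ large in terms of these constants, then $C\ge3C_1^2$ large, and finally $n$ large. Note that $\eta\le1/(\varepsilon C)$ is small. Define
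\[
q_0=\frac{32k\ell}n,\qquad q=C_1n^{\varepsilon\gamma/4}\,\frac{k\ell}n,\qquad r=\frac{3qMn}k,\qquad \mu=qr,\qquad R=\Big\lceil\frac{10\ell}{\ln(1/\mu)}\Big\rceil .
\]
Here $r$ will bound the number of uses of a neuron, and $R$ the number of uses of a synapse. The assumptions $M\ge1$ and $\Lambda M\le n/k$ give
\begin{equation}\label{eq:par}
\frac kn\le q_0\le q\le\mu\le\frac{n^{-\varepsilon\gamma/2}}{\ell^2(1+\beta/\eta)},\qquad r\ge2qL+10\ell,\qquad L\le n^2 .
\end{equation}
In particular $\ln(1/\mu)\ge\max\{1,\varepsilon\gamma\ell/2\}$, and therefore
\begin{equation}\label{eq:R}
R=O(\ell),\qquad \gamma R=O(1),\qquad \mu^R\le n^{-10}.
\end{equation}
In case (b) we also have
\begin{equation}\label{eq:b}
r\,(1+\beta/\eta)\,\ell^3\le\min\{\sqrt{k/\Delta},\,1/\gamma\}\le1/\eta .
\end{equation}
We often use that $(1+\beta)^m-1=O(\beta m)$ whenever $\beta m=O(1)$.

\subsection{Three probabilistic lemmas}

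Lemma~\ref{lem:spread} is the usual upper tail bound for a spread set.

\begin{lemma}\label{lem:spread}
If $Y$ is $q$-spread and $u_i\in[0,1]$, then $\E\exp(\sum_{i\in Y}u_i)\le\exp(2q\sum_iu_i)$. Hence $\sum_{i\in Y}u_i\le2q\sum_iu_i+z$ except with probability $e^{-z}$.
\end{lemma}

\begin{proof}
The expectation equals $\sum_Z\Pr[Z\subseteq Y]\prod_{i\in Z}(e^{u_i}-1)\le\prod_i(1+2qu_i)$. Now apply Markov's inequality.
\end{proof}

Lemma~\ref{lem:bernstein} shows that a spread set barely notices conditioning, even on a very unlikely event.

\begin{lemma}\label{lem:bernstein}
Let $g$ be a finite vector of independent Bernoulli$(p)$ variables, conditioned on an event of probability at least $e^{-K}$. Let $Y$ be a $q$-spread set of coordinates, independent of $g$, with $q\le 1$. Let $z>0$ and $\kappa=qK+z$. Then, except with probability $4e^{-z}$,
\[
\Big|\sum_{i\in Y}g_i-p|Y|\Big|\le21\sqrt{\kappa\,(p|Y|+\kappa)} .
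\]
\end{lemma}

\begin{proof}
Order the coordinates, and let $p_i=\Pr[g_i=1\mid g_1,\dots,g_{i-1}]$ under the conditioned law. Put $\phi_i=(\sqrt{p_i}-\sqrt p)^2\in[0,1]$. Let $\lambda_i=p/p_i$ if $g_i=1$, and $\lambda_i=(1-p)/(1-p_i)$ otherwise. Then
\[
\E\big[\sqrt{\lambda_i}\mid g_1,\dots,g_{i-1}\big]\le\sqrt{pp_i}+\sqrt{(1-p)(1-p_i)}\le1-\phi_i/2\le e^{-\phi_i/2},
\]
so $\E\prod_i\sqrt{\lambda_i}\,e^{\phi_i/2}\le1$. The product $\prod_i\lambda_i$ is the ratio of the unconditioned to the conditioned probability of $g$, which is at least $e^{-K}$. Thus $\E\exp(\frac12\sum_i\phi_i)\le e^{K/2}$, and $\sum_i\phi_i\le K+2z$ except with probability $e^{-z}$. Applying Lemma~\ref{lem:spread} conditionally on $g$, we find that except with probability $2e^{-z}$ in total,
\[
\sum_{i\in Y}\phi_i\le2q(K+2z)+z\le5\kappa .
\]
Write $v=p|Y|+\kappa$. We have $|p_i-p|\le2\sqrt{p\phi_i}+\phi_i$ and $p_i\le2p+2\phi_i$. With the Cauchy--Schwarz inequality, the last display gives
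\[
\sum_{i\in Y}|p_i-p|\le10\sqrt{\kappa v},\qquad \sum_{i\in Y}p_i\le10v .
\]
Now condition on $Y$ instead. For $|a|\le1$ the conditional mean of $e^{a(g_i-p_i)}$ given $g_1,\dots,g_{i-1}$ is at most $e^{a^2p_i}$. So $\exp\sum_{i\in Y}(a(g_i-p_i)-a^2p_i)$ has mean at most $1$. Take $a=\pm\sqrt{\kappa/v}$. Except with a further probability $2e^{-z}$,
\[
\Big|\sum_{i\in Y}(g_i-p_i)\Big|\le|a|\sum_{i\in Y}p_i+\frac z{|a|}\le11\sqrt{\kappa v}.
\]
Adding the two estimates proves the lemma.
\end{proof}

For $m\in\{k,2k\}$, let $\theta_m$ be the largest integer with $\Pr[\Bin(m,p)\ge\theta_m]\ge q_0$. Lemma~\ref{lem:threshold} collects the properties of these thresholds.

\begin{lemma}\label{lem:threshold}
\begin{enumerate}[label=(\roman*)]
\item For every real $s\ge0$, $\Pr[\Bin(m,p)\ge\theta_m-s]\le q_0\,e^{64\eta(s+1)}$.
\item Except with probability $n^{-10}$, the following holds for every set $X$ of the form $S_\sigma$, $P$ or $S_\sigma\cup P$, with $P$ a $k$-subset of $A$: at least $k$ neurons $j$ have $e(X,j)\ge\theta_{|X|}$.
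\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $b(v)=\Pr[\Bin(m,p)=v]$. Since $q_0>1/n$, the Chernoff bound gives $\theta_m<mp+3\eta d$. Both $mp$ and $m(1-p)$ are at least $d$. So for $1\le v+1\le mp+4\eta d$,
\[
\frac{b(v+1)}{b(v)}=\frac{m-v}{m(1-p)}\cdot\frac{mp}{v+1}\ge(1-4\eta)^2\ge1-8\eta .
\]
Let $w=\lfloor1/(16\eta)\rfloor$, so that $1/(32\eta)\le w\le\eta d$. For $0\le v\le\theta_m$, each of $b(v+1),\dots,b(v+w)$ is then at least $b(v)/2$. Hence
\[
\Pr[\Bin(m,p)\ge v]\le(1+64\eta)\Pr[\Bin(m,p)\ge v+1],
\]
which is also trivially true for $v<0$. Iterate this, starting from $\Pr[\Bin(m,p)\ge\theta_m+1]<q_0$.

(ii) Fix the stimuli and $X$. The number of $j\in A\setminus X$ with $e(X,j)\ge\theta_{|X|}$ is binomial with mean at least $nq_0/2=16k\ell$. It is less than $k$ with probability at most $n^{-2k}$. There are at most $4n^{k+2}$ sets $X$, and $k\ge C\ell$.
\end{proof}

\subsection{The first round}

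We condition on a tie-breaking order for each step. In this subsection we write $A_\sigma$ for the first-round caps, and set $x_0=\emptyset$ and
\[
x_\sigma=S_\sigma\cup A_{\sigma-1},\qquad N_{ji}(\sigma)=|\{\tau<\sigma: i\in x_\tau,\ j\in A_\tau\}|,\qquad
h_{j\sigma}=\sum_{i\in x_\sigma}g_{ji}(1+\beta)^{N_{ji}(\sigma)} .
\]
Thus $h_{j\sigma}$ is the input to $j$ at step $\sigma$. The set of candidates is $B_\sigma=\{j:h_{j\sigma}\ge\theta_m\}$, where $m=k$ for $\sigma=1$ and $m=2k$ otherwise. We modify the process by putting $A_\sigma=B_\sigma$ whenever $|B_\sigma|<k$, so that $A_\sigma\subseteq B_\sigma$ always. All weights in the first round are at least $1$, so on the event of Lemma~\ref{lem:threshold}(ii) the modification changes nothing.

The \emph{answer} of $j$ at step $\sigma$ is $h_{j\sigma}$ if $j\in B_\sigma$, and a blank otherwise. The \emph{history} $H_\sigma$ consists of $S_1,\dots,S_\sigma$ and all answers before step $\sigma$. It determines $x_\tau$ and $N_{ji}(\tau)$ for $\tau\le\sigma$. For $\sigma\ge2$, let $\cF_{j\sigma}$ consist of $H_{\sigma-1}$ and the answer of $j$ at step $\sigma-1$. As $\sigma$-algebras, $\cF_{j\sigma}\subseteq H_\sigma\subseteq\cF_{j,\sigma+1}$. The set
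\[
U_{j\sigma}=\bigcup\,\{x_\tau:\tau<\sigma,\ j\in B_\tau\}
\]
is determined by $\cF_{j\sigma}$.

To treat both cases of the theorem together, let $W=S\cup A$ in case (a) and $W=A$ in case (b). Put
\[
X_\sigma=A_{\sigma-1}\cup\big(W\cap S_\sigma\cap(S_1\cup\dots\cup S_{\sigma-1})\big).
\]
Any neuron of $x_\sigma\cap W$ that also belongs to an earlier $x_\tau$ lies in $X_\sigma$.

Our invariant is the event $\cR_\sigma$, for $1\le\sigma\le L+1$, that every $j\in A$ satisfies:
\begin{enumerate}[label=(R\arabic*),leftmargin=3.5em]
\item $\Pr[j\in B_\tau\mid H_\tau]\le q$ for all $\tau\le\min\{\sigma,L\}$;
\item $j$ is a candidate at most $r$ times before step $\sigma$;
\item $N_{ji}(\sigma)\le R$ for all $i\in W\setminus\{j\}$.
\end{enumerate}
These events decrease with $\sigma$, and $H_\sigma$ determines $\cR_\sigma$ for $\sigma\le L$. Let $\cR_0$ be the sure event.

Lemma~\ref{lem:rows} describes the randomness that remains after a history is revealed.

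\begin{lemma}\label{lem:rows}
\begin{enumerate}[label=(\roman*)]
\item Given $H_\sigma$, the rows are independent. Given either $H_\sigma$ or $\cF_{j\sigma}$, the row $g_j$ has its original law conditioned on the event $\cE_{j\sigma}$ that it produces the recorded answers of $j$. This event is the intersection of a decreasing event and an event that depends only on the coordinates in $U_{j\sigma}$.
\item Let $2\le\sigma\le L$. Given $\cF_{j\sigma}$, the history $H_\sigma$ is independent of $g_j$. On $\cR_{\sigma-1}$, the set $X_\sigma\setminus\{j\}$ is $q$-spread given $H_{\sigma-1}$ and $g_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Once a history is fixed, each $h_{j\tau}$ with $\tau<\sigma$ is a fixed linear function of $g_j$ with nonnegative coefficients. A blank answer is a strict upper bound on this function. Any other answer specifies its value, and then $x_\tau\subseteq U_{j\sigma}$. By induction on the steps, the history occurs exactly when the stimuli take their recorded values and every row satisfies its own constraints. The stimuli and the rows are independent to begin with, so they stay independent under this conditioning. Revealing one more answer of $j$ adds a constraint on $g_j$ alone. This proves (i).

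For the same reason, given $H_{\sigma-1}$, the rows and $S_\sigma$ are mutually independent, and $S_\sigma$ has its law given $S_1,\dots,S_{\sigma-1}$. The history $H_\sigma$ is a function of $\cF_{j\sigma}$, the other rows and $S_\sigma$, which gives the first claim of (ii). On $\cR_{\sigma-1}$, each neuron other than $j$ joins $B_{\sigma-1}$ independently with probability at most $q$. The second claim follows because $A_{\sigma-1}\subseteq B_{\sigma-1}$ and, in case (a), because the stimuli are scattered and $k/n\le q$.
\end{proof}

Lemma~\ref{lem:count} shows that the number of synapses from a new cap into a neuron is concentrated, as if the two were independent.

\begin{lemma}\label{lem:count}
Fix $j$ and $2\le\sigma\le L$, and let $Y\subseteq X_\sigma\setminus\{j\}$ be determined by $H_\sigma$. Outside an event of probability $5n^{-10}$, the event $\cR_{\sigma-1}$ implies
\[
\big|e(Y,j)-p|Y|\big|=O\big(\sqrt{p|Y|\ell}+\ell\big).
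\]
\end{lemma}

\begin{proof}
Let $\pi$ be the probability of $\cE_{j\sigma}$ when the coordinates of $g_j$ in $W$ are drawn afresh and its other coordinates are kept. We first show that $\pi$ is unlikely to be very small.

Fix the stimuli, the other rows, and the coordinates of $g_j$ outside $W$. The answers of $j$ before step $\sigma$ now determine $H_\sigma$. They partition the possible values of $g_j|_W$ into classes. Each class is the event $\cE_{j\sigma}$ of the corresponding history, so its probability is the corresponding $\pi$.

We count the classes on which $\cR_{\sigma-1}$ holds. At most $r+1$ of the answers are not blank. Given the earlier answers, a non-blank answer at step $\tau$ is determined by the $R+1$ numbers
\[
|\{i\in x_\tau\cap W: g_{ji}=1,\ N_{ji}(\tau)=v\}|,\qquad v=0,\dots,R .
\]
So there are at most $((L+1)(2k+1)^{R+1})^{r+1}=e^{O(r\ell^2)}$ such classes. For a suitable $K=O(r\ell^2)$, those with $\pi<e^{-K}$ have total probability at most $n^{-10}$.

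Now condition only on $\cF_{j\sigma}$ and on the coordinates of $g_j$ outside $W$. These determine $\pi$ and whether $\cR_{\sigma-1}$ holds. Suppose that it holds and that $\pi\ge e^{-K}$. By Lemma~\ref{lem:rows}, the set $Y$ is then $q$-spread and independent of $g_j$, and Lemma~\ref{lem:bernstein} applies to $g_j|_W$ with $z=10\ell$. By \eqref{eq:par}, $qK=O(\mu\ell^2)=O(1)$, so $\kappa=O(\ell)$.
\end{proof}

Lemma~\ref{lem:step} is the inductive step. It allows the synapses from one extra set $x_\rho$ to be exposed, which we will need in order to control interference from later stimuli.

\begin{lemma}\label{lem:step}
There is $s=O(1/\eta+\ell)$ with the following property. Fix $j$ and $0\le\rho<\sigma\le L$. Let $U=U_{j\sigma}\cup x_\rho$ and $Y=(x_\sigma\cap U)\setminus\{j\}$, and let $\cQ_{j\sigma\rho}$ be the event
\[
\sum_{i\in Y}g_{ji}(1+\beta)^{N_{ji}(\sigma)}\le p|Y|+s .
\]
\begin{enumerate}[label=(\roman*)]
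\item Outside an event of probability $O(n^{-10})$, the event $\cR_{\sigma-1}$ implies both $\cQ_{j\sigma\rho}$ and $e(Y\cap W,j)=O(\mu d+\ell)$.
\item On $\cQ_{j\sigma\rho}$ we have $\Pr[j\in B_\sigma\mid H_\sigma,\ g_j|_U]\le q/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\sigma=1$ then $Y$ is empty. Let $\sigma\ge2$ and assume $\cR_{\sigma-1}$. Each probabilistic estimate below fails with probability $O(n^{-10})$.

The set $U$ is determined by $\cF_{j\sigma}$. It is a union of at most $r+2\le2r$ earlier sets $x_\tau$, so $|U|\le4kr$ and $Y\cap W\subseteq (X_\sigma\setminus\{j\})\cap U$. Lemmas~\ref{lem:spread} and~\ref{lem:rows}(ii) give $|Y\cap W|\le8\mu k+10\ell$. By Lemma~\ref{lem:count},
\[
e(Y\cap W,j)\le p|Y\cap W|+O(\sqrt{\mu d\ell}+\ell).
\]
The right side is $O(\mu d+\ell)$, and its error term is $O(1/\eta+\ell)$ since $\mu\le\ell^{-2}$. Each of these synapses has been strengthened at most $R+1$ times. By \eqref{eq:R} and $\beta\mu\le\eta/\ell^2$, plasticity adds at most
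\[
O(\beta R)\cdot O(\mu d+\ell)=O(\beta\mu d\ell+\ell)=O(1/\eta+\ell)
\]
to their total weight. This settles case (a).

In case (b) we must also handle $Y\setminus W$. It equals $S_\sigma\cap\bigcup_{\tau\in J}S_\tau$ for some $J\subseteq\{1,\dots,\sigma-1\}$ with $|J|\le2r$. There are $e^{O(r\ell)}$ such sets. Each is deterministic and has at most $2r\Delta$ elements. Bernstein's inequality and a union bound give
\[
e(Y\setminus W,j)\le p|Y\setminus W|+O(r\sqrt{\Delta p\ell}+r\ell),
\]
and the error term is $O(1/\eta)$ by \eqref{eq:b}. In the same way,
\begin{equation}\label{eq:pairs}
e(S_\sigma\cap S_\tau,j)=O(\Delta p+\ell)\qquad\text{for all }\tau\ne\sigma .
\end{equation}
The neuron $j$ has been in at most $2r$ caps, and $\beta r\le1$. So plasticity adds $O(\beta r(\Delta p+\ell))$ to the weight from $Y\setminus W$. By \eqref{eq:b}, $\beta r\Delta p\le\eta p\sqrt{k\Delta}/\ell^3\le\eta d/\ell^3\le1/\eta$. The added weight is therefore $O(1/\eta+\ell)$.

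(ii) Synapses into $j$ from outside $U$ still have weight $1$. On $\cQ_{j\sigma\rho}$, the event $j\in B_\sigma$ thus requires $e(x_\sigma\setminus U,j)\ge\theta_m-p|Y|-s$, which is an increasing event. By Lemma~\ref{lem:rows}(i), given $H_\sigma$ and $g_j|_U$, the rest of the row has the product law conditioned on a decreasing event. Harris's inequality bounds the probability in question by
\[
\Pr[\Bin(m-|Y|,p)\ge\theta_m-p|Y|-s]\le2\Pr[\Bin(m,p)\ge\theta_m-s-1].
\]
Here we added an independent $\Bin(|Y|,p)$ variable and used the median bound. By Lemma~\ref{lem:threshold}(i), the right side is at most $2q_0e^{64\eta(s+2)}=O(q_0)\,n^{O(\eta)}$. Since $\eta\le\gamma/C$, this is at most $q/2$ when $C_1$ and $C$ are large.
\end{proof}

Lemma~\ref{lem:invariant} closes the induction.

\begin{lemma}\label{lem:invariant}
Except with probability $O(n^{-5})$, the event $\cR_{L+1}$ holds, and so do the conclusions of Lemma~\ref{lem:step}(i) for all $j,\sigma,\rho$.
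\end{lemma}

\begin{proof}
We bound the probability that $\cR_{\sigma-1}$ holds and $\cR_\sigma$ fails, for some $\sigma$.

For (R1), Lemma~\ref{lem:step}(ii) gives $\Pr[j\in B_\sigma\mid H_\sigma]\le q/2+\Pr[\neg\cQ_{j\sigma0}\mid H_\sigma]$. By Lemma~\ref{lem:step}(i) and Markov's inequality, the probability that $\cR_{\sigma-1}$ holds and the last term exceeds $q/2$ is $O(n^{-10}/q)=O(n^{-9})$. There are at most $n^3$ pairs $(j,\sigma)$.

For (R2), the indicator of $\cR_\tau\cap\{j\in B_\tau\}$ has mean at most $q$ given $H_\tau$. The exponential of the sum of these indicators therefore has mean at most $(1+2q)^L\le e^{2qL}$. By \eqref{eq:par}, the sum exceeds $r$ with probability at most $n^{-10}$, for each $j$.

For (R3), fix $j$ and $i\in W\setminus\{j\}$, and let $I_\tau=\cR_\tau\cap\{i\in X_\tau,\ j\in B_\tau\}$. This event is determined by $\cF_{j,\tau+1}$. Conditioning first on $H_\tau$, and then using Lemma~\ref{lem:rows}(ii), gives $\Pr[I_\tau\mid\cF_{j\tau}]\le q^2$. If $\cR_{\sigma-1}$ holds and $N_{ji}(\sigma)>R$, then there are steps $\tau_0<\tau_1<\dots<\tau_R$ such that $i\in x_{\tau_0}$ and $I_{\tau_1},\dots,I_{\tau_R}$ all occur. For given steps this has probability at most $\Pr[i\in x_{\tau_0}]\,q^{2R}$. Summing over $i$, $j$ and the steps gives at most $2k\cdot nL\,(Lq^2)^R\le2n^4\mu^R\le2n^{-6}$.

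Thus $\cR_{L+1}$ fails with probability $O(n^{-6})$. A union bound over the at most $n^5$ triples $(j,\sigma,\rho)$ finishes the proof.
\end{proof}

Finally, Lemma~\ref{lem:first} records what we need to know about the first round. Write $N_{ji}=N_{ji}(L+1)$ and $D=p(n+|S|-1)\ge np$.

\begin{lemma}\label{lem:first}
Except with probability $O(n^{-5})$, the first round of the unmodified process satisfies the following, for all $j\in A$ and $\sigma\le L$.
\begin{enumerate}[label=(\roman*)]
\item $e(S_\sigma,j)=d(1\pm O(\eta))$, and $e(A_{\sigma-1},j)=d(1\pm O(\eta))$ if $\sigma\ge2$. The in-degree of $j$ is $D(1\pm O(\beta/C))$.
\item $j$ lies in at most $r$ caps, and $\gamma N_{ji}=O(1)$ for all $i\ne j$.
\item $|A_\sigma\cap A_\tau|\le2qk+10\ell$ for all $\tau>\sigma$.
\item The interference $c_{j\sigma}=\sum_{\tau\ne\sigma:\,j\in A_\tau}e(x_\sigma\cap x_\tau,j)$ is $O(\eta d+d/\ell)$.
\end{enumerate}
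\end{lemma}

\begin{proof}
We analyze the modified process, and discard the exceptional events of Lemmas~\ref{lem:threshold}(ii) and~\ref{lem:invariant}.

In (i), the estimate for $A_{\sigma-1}$ is Lemma~\ref{lem:count} with $Y=A_{\sigma-1}\setminus\{j\}$. The other two follow from Bernstein's inequality and $\sqrt{\ell/(np)}\le\beta/C$. Part (ii) follows from (R2), (R3) and \eqref{eq:R}; for $i\notin W$, use $N_{ji}\le r\le1/\gamma$. For (iii), note that on $\cR_\tau$ the set $B_\tau\supseteq A_\tau$ is $q$-spread given $H_\tau$, and that $H_\tau$ determines $A_\sigma$. Now apply Lemma~\ref{lem:spread} with $z=10\ell$.

For (iv), fix $j$ and $\sigma$, and let $V=\{i\in x_\sigma\cap W:g_{ji}=1\}$. Call $i\in V$ \emph{shared} if $i\in x_\tau$ and $j\in B_\tau$ for some $\tau\ne\sigma$. By Lemma~\ref{lem:step}(i) with $\rho=0$, steps $\tau<\sigma$ account for $O(\mu d+\ell)$ shared neurons.

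For $\tau>\sigma$, let $\xi_\tau=|X_\tau\cap V|$ if the event $\cR_{\tau-1}\cap\cQ_{j\tau\sigma}\cap\{j\in B_\tau\}$ occurs, and $\xi_\tau=0$ otherwise. For $\tau\ge\sigma$, let $\cG_\tau$ be generated by $\cF_{j,\tau+1}$ and the coordinates of $g_j$ in $U_{j,\tau+1}\cup x_\sigma$. This is a filtration, $\cG_\sigma$ determines $V$, and $\cG_\tau$ determines $\xi_\tau$. Moreover, $\cG_{\tau-1}$ is contained both in the $\sigma$-algebra of Lemma~\ref{lem:step}(ii) for the triple $(j,\tau,\sigma)$, and in the one generated by $H_{\tau-1}$ and $g_j$. Put $a=1/(1+2q|V|)$. Using Lemma~\ref{lem:step}(ii), and then Lemmas~\ref{lem:rows}(ii) and~\ref{lem:spread}, we get
\[
\E[e^{a\xi_\tau}-1\mid\cG_{\tau-1}]\le q\,\mathbf 1_{\cR_{\tau-1}}\,\E[e^{a|X_\tau\cap V|}-1\mid\cG_{\tau-1}]\le q\,(e^{2aq|V|}-1)\le4aq^2|V| .
\]
Hence $\E[\exp(a\sum_\tau\xi_\tau)\mid\cG_\sigma]\le\exp(4aLq^2|V|)$. Except with probability $n^{-10}$,
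\[
\sum_{\tau>\sigma}\xi_\tau\le4Lq^2|V|+10\ell\,(1+2q|V|)\le2\mu|V|+10\ell .
\]
On the event of Lemma~\ref{lem:invariant}, this sum bounds the number of neurons shared through later steps. By (i), $|V|=O(d)$. So there are $O(\mu d+\ell)$ shared neurons in all.

Each shared neuron contributes at most $R$ to $c_{j\sigma}$. By \eqref{eq:R}, $R=O(\ell)$ and $R=O(1/\gamma)=O(1/\eta)$. The contribution of $W$ is therefore $O(\ell\mu d+\ell/\eta)=O(d/\ell+\eta d)$. In case (b), the input neurons contribute a further $r\cdot O(\Delta p+\ell)=O(d/\ell)$, by \eqref{eq:pairs} and \eqref{eq:b}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of Lemma~\ref{lem:first}. Part (iii) of that lemma gives the bound on overlaps, and the rest of the argument is deterministic. We estimate the effect of homeostasis, then prove that the caps repeat, and then prove recall. Let $\delta=1/C+1/\ell$, which we may take as small as we need. Then $\eta=O(\delta)$ and $\eta\le\delta\gamma$. By Lemma~\ref{lem:first}(iv),
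\begin{equation}\label{eq:cross}
\sum_{i\in x_\sigma}g_{ji}N_{ji}=
\begin{cases}
c_{j\sigma}=O(\delta d)&\text{if }j\notin A_\sigma,\\
c_{j\sigma}+e(x_\sigma,j)=O(d)&\text{if }j\in A_\sigma .
\end{cases}
\end{equation}

Suppose that the first $u$ rounds, where $1\le u\le T$, all produce the caps $A_1,\dots,A_L$. Rescaling commutes with multiplicative updates. So after round $u$ the weight from $i$ to $j$ is
\[
\frac{g_{ji}(1+\beta)^{uN_{ji}}}{Z_j(u)},\qquad\text{where}\quad Z_j(u)=\sum_ig_{ji}(1+\beta)^{uN_{ji}} .
\]
By Lemma~\ref{lem:first}(ii), $(1+\beta)^{uN_{ji}}=1+O(\beta uN_{ji})$. Also
\[
\sum_ig_{ji}N_{ji}=\sum_{\sigma:\,j\in A_\sigma}e(x_\sigma,j)=O(rd),\qquad \frac{rd}D\le\frac{rk}n\le\mu\le\delta .
\]
Together with the estimate on in-degrees, this gives
\begin{equation}\label{eq:Z}
Z_j(u)=D\,(1\pm O(\delta\beta u))\qquad\text{for all }j .
\end{equation}

Now consider step $\sigma$ of round $u+1\le T$, and suppose that all earlier steps have reproduced the first round. The input to $j$ is
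\[
\frac1{Z_j(u)}\sum_{i\in x_\sigma}g_{ji}(1+\beta)^{N_{ji}(\sigma)}(1+\beta)^{uN_{ji}} .
\]
Let $h^*=\min_{j\in A_\sigma}h_{j\sigma}$, and note that $h^*\ge d/2$ by Lemma~\ref{lem:first}(i). If $j\in A_\sigma$, then $N_{ji}\ge1$ for all $i\in x_\sigma$, so the sum is at least $(1+\beta u)h^*$. If $j\notin A_\sigma$, then $h_{j\sigma}\le h^*$. Since $(1+\beta)^{N_{ji}(\sigma)}=O(1)$, equation \eqref{eq:cross} bounds the sum by $h^*+O(\beta u\,\delta d)$. By \eqref{eq:Z} and $\beta u=O(1)$, the inputs in the two cases are respectively
\[
\text{at least }\ \frac{h^*}D\big(1+\beta u-O(\delta\beta u)\big)\qquad\text{and}\qquad\text{at most }\ \frac{h^*}D\big(1+O(\delta\beta u)\big).
\]
For small $\delta$ the first is strictly larger, so the cap is $A_\sigma$. By induction on $u$ and $\sigma$, every round repeats the first.

Finally, consider step $\sigma$ of a recall that has been correct so far. The set $P$ that fires is either the cue $S_\sigma$ or the cap $A_{\sigma-1}$. In both cases $P\subseteq x_\sigma$ and $e(P,j)=d(1\pm O(\delta\gamma))$. During the recall, the synapse from $i$ to $j$ has been strengthened at most $N_{ji}$ times. Its weight, multiplied by $Z_j(T)$, thus lies between $(1+\beta)^{TN_{ji}}$ and $(1+\beta)^{2TN_{ji}}=1+O(\gamma N_{ji})$. By \eqref{eq:cross} and \eqref{eq:Z}, the input to $j$ is
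\[
\text{at least }\ \frac dD\big(1+\gamma-O(\delta\gamma)\big)\ \text{ if }j\in A_\sigma,\qquad
\text{at most }\ \frac dD\big(1+O(\delta\gamma)\big)\ \text{ if }j\notin A_\sigma .
\]
Hence $\widehat A_\sigma=A_\sigma$, and recall is perfect by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
We show that after so little training, a neuron of $A_2$ would need unusually many synapses from each of $S_2$ and $A_1$ separately, and that few neurons have this property.

Assume the conclusions of Lemmas~\ref{lem:threshold}(ii) and~\ref{lem:first}, and take $c\le1$, so that $u\le T$. If recall from both cues is perfect, then $A_2$ is the cap produced by $P=S_2$ and also by $P=A_1$. As in the previous proof, \eqref{eq:cross} and \eqref{eq:Z} show that in both cases every neuron $j$ receives input $(e(P,j)\pm O(\beta ud))/D$. At least $k$ neurons have $e(P,j)\ge\theta_k$. So every $j\in A_2$ satisfies
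\[
e(S_2,j)\ge\theta_k-s'\quad\text{and}\quad e(A_1,j)\ge\theta_k-s',
\]
for a deterministic $s'=O(c\eta d)$ that does not depend on $u$.

By Lemma~\ref{lem:threshold}(i) and $\eta^2d=\ell$, we have $\Pr[\Bin(k,p)\ge\theta_k-s']=O(q_0)\,n^{O(c)}$. The set $A_1$ and the count $e(S_2,j)$ depend only on the stimuli and the synapses from $S$. Given these, $e(A_1,j)$ is binomial with at most $k$ trials. The expected number of $j\in A$ that satisfy both inequalities is therefore
\[
O(nq_0^2)\,n^{O(c)}=O(k\ell^2)\,n^{-\varepsilon+O(c)} .
\]
This is $o(k)$ for small $c$. By Markov's inequality, with probability $1-o(1)$ there are fewer than $k$ such neurons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We compare the number of behaviors of the network with the number of sequences it may be asked to store. A family of $F$ linear forms in $v$ real variables has at most $(2F+1)^v$ sign patterns in $\{-,0,+\}^F$. Indeed, a new form splits a cell only if it vanishes somewhere on that cell, so the maximum number of patterns satisfies $f(F,v)\le f(F-1,v)+2f(F-1,v-1)$. Our variables are the weights of the relevant synapses. With probability $1-o(1)$ there are $v\le4n^2p$ of these, and we fix such a graph.

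(a) Let $b=\lceil100n^2p\rceil$, so that $2b\le L$ and $100n\le b\le101n^2$. Consider only the first $2b$ stimuli. If two of them coincide, the sets $A_\sigma$ cannot be distinct. Otherwise, condition on $S_1,S_3,\dots,S_{2b-1}$ and on the unordered family $\{S_2,S_4,\dots,S_{2b}\}$. All $b!$ orderings of this family are equally likely.

The images of the $2b$ stimuli are determined by the signs of at most $bn^2$ linear forms, which compare the inputs of pairs of neurons. Given these signs, the images of $A_1,A_3,\dots,A_{2b-1}$ are determined by at most $bn^2$ further forms. As the weights vary, there are thus at most $(2bn^2+1)^{2v}\le n^{40n^2p}$ outcomes. Each outcome is successful for at most one ordering, because $S_{2i}$ must be the unique stimulus whose image equals the image of $A_{2i-1}$. Since $b!\ge(b/e)^b\ge n^{100n^2p}$, the probability of success is at most $n^{-60n^2p}$.

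(b) Let $b=\lceil100n^2p\ln n/(k\ln(n/k))\rceil$. Again $2b\le L$, and $b\le101n^2$ because $k\ln(n/k)\ge\ln n$. Condition on $A_1,A_3,\dots,A_{2b-1}$. As the weights vary, these sets have at most $(2bn^2+1)^v\le n^{20n^2p}$ tuples of images. The required tuple $(A_2,A_4,\dots,A_{2b})$ is uniform among $\binom nk^b\ge(n/k)^{kb}\ge n^{100n^2p}$ possibilities.
\end{proof}

\section{Discussion}

An area of \name\ can reuse each of its neurons in nearly $n/k$ assemblies and still replay a sequence exactly. No mechanism has to be added for this: random connectivity and the cap spread the assemblies evenly enough, and Hebbian plasticity links them in a single pass. This gives a rigorous counterpart to the observation of \citet{dabagia2024} that capacity exceeds $n/k$.

Our results are asymptotic, and the constants are too large to explain simulations with a thousand neurons quantitatively. Theorem~\ref{thm:main} also does not cover every parameter choice in the earlier statement. It requires $p\le1/2$ and a larger constant in $kp\ge C\ln n$. For arbitrary stimuli it requires $k/\Delta$ and $1/(\beta T)$ to exceed fixed powers of $\ln n$. It bounds $\beta$ from below, so that the first application of homeostasis cannot reorder the neurons, and it bounds $\beta T$ from above, so that synapses used by several transitions cannot dominate the others.

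Two gaps remain. For arbitrary stimuli, we do not know whether the factor $\sqrt{k/\Delta}$ in case (b) can be raised to $k/\Delta$. For random stimuli and large $kp$, a factor of about $kp$ separates our bound from the benchmark of Theorem~\ref{thm:upper}(b). Closing this second gap would mean understanding the regime in which every synapse, like every neuron, serves many memories.

\end{document}
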